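\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{question}[theorem]{Question}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\pA}{\mathsf{A}}
\newcommand{\pB}{\mathsf{B}}
\newcommand{\pC}{\mathsf{C}}
\newcommand{\pD}{\mathsf{D}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\size}{size}

\title{Rational Solutions in Log-Concave\\ Maximum Likelihood Estimation}
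\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study data sets in $\R^d$ with rational points and weights for which the logarithm of the log-concave maximum likelihood estimate is rational at every data point. For $d\ge4$ we determine their closure in the Wasserstein distance: a distribution with finite mean, not supported on a hyperplane, is a limit of such data sets if and only if its log-concave projection has maximum at least $1$. Replacing rational numbers by algebraic numbers gives the same closure. The bound on the dimension is sharp, since for $d\le3$ the closure is nowhere dense and contains no Gaussian. Non-uniform rational solutions nevertheless exist for every $d\ge3$, even when the convex hull of the data has volume one. This disproves one of the two assertions in the transcendence theorem of Grosdos, Heaton, Kubjas, Kuznetsova, Scholten and Sorea.
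\end{abstract}

\tableofcontents

\section{Introduction}

Shape constraints allow a density to be estimated without a parametric model and without a bandwidth. Log-concavity is among the best understood of these constraints. Cule, Samworth and Stewart~\cite{CSS} reduced the multivariate estimation problem to finite-dimensional convex optimization. D\"umbgen, Samworth and Schuhmacher~\cite{DSS} proved that the solution depends continuously on the data, and Robeva, Sturmfels and Uhler~\cite{RSU} connected it to the theory of regular subdivisions. This paper concerns the arithmetic of the solution.

A \emph{data set} $(X,w)$ consists of distinct points $x_1,\dots,x_n$ that affinely span $\R^d$ and positive weights $w_1,\dots,w_n$ with sum $1$. We call it \emph{rational}, or \emph{algebraic}, if all coordinates and weights are. A rational data set is thus an ordinary sample in $\Q^d$ in which observations may be repeated. The \emph{maximum likelihood estimate} (MLE) is the log-concave density $f$ that maximizes $\sum_iw_i\log f(x_i)$. Its logarithm is piecewise linear on $\conv(X)$ and is determined by the \emph{heights} $y_i^*=\log f(x_i)$, see~\cite{CSS,RSU}.

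Grosdos, Heaton, Kubjas, Kuznetsova, Scholten and Sorea~\cite{GHKKSS} asked whether the heights can be algebraic numbers. Their Theorem~3.7 makes two assertions about a fixed configuration $X\subset\Q^d$. If $\vol(\conv(X))\neq1$, then some height is transcendental for all $w$ in an open ball. If $\vol(\conv(X))=1$, then all heights are algebraic exactly when $w$ lies in the cone over the secondary polytope, in which case the MLE is uniform. Transcendence results are also known for Gaussian mixtures~\cite{ADS} and for boundaries of logarithmic Voronoi cells~\cite{Alexandr}. We know of no earlier example of rational data with a non-uniform log-concave MLE and algebraic heights.

\begin{example}\label{ex:intro}
Consider the following $160$ observations at $20$ points of $\R^3$.
\[
\begin{array}{c|cccc}
\text{points}&(\pm\frac9{80},0,\pm1)&(\pm\frac3{80},\pm1,0)&(0,\pm1,\pm1)&(\pm\frac3{20},\pm1,\pm1)\\[2pt]\hline
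\text{multiplicity of each}&17&10&7&3
\end{array}
\]
The height is exactly $0$ at the twelve points in the first three columns, and exactly $-1$ at the other eight. We verify this by hand in Example~\ref{ex:final}. How common are such samples?
\end{example}

We answer this question in the topology in which the estimator is continuous. Let $\cQ_d$ be the space of distributions on $\R^d$ that have a finite mean and are not supported on a hyperplane, with the $1$-Wasserstein distance. Data sets form a dense subset of $\cQ_d$, and the MLE extends to the \emph{log-concave projection} $\mu\mapsto f_\mu$ on all of $\cQ_d$.

Our main result, Theorem~\ref{thm:main}, states that for $d\ge4$ a distribution $\mu\in\cQ_d$ is a limit of rational data sets with rational heights if and only if $\max f_\mu\ge1$. This inequality can always be achieved by a change of units. Once it holds, no transcendence theorem is valid on a neighborhood of $\mu$. The approximating data sets use new points, and we do not bound their number.

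Our second result, Theorem~\ref{thm:low}, shows that dimension four is the threshold. For $d\le3$ there is an open dense subset of $\cQ_d$, containing all Gaussians, in which every algebraic data set has a transcendental height.

Finally, Theorem~\ref{thm:volone} gives, for every $d\ge3$, a rational data set with $\vol(\conv(X))=1$ whose heights are rational and not all equal. Hence the second assertion of \cite[Theorem~3.7]{GHKKSS} fails in these dimensions. The first assertion is not affected.

As in~\cite{GHKKSS}, the obstructions come from the Lindemann--Weierstrass theorem. The construction cuts small corners off the level sets of a density, so that all irrational terms in its mass, mean and entropy cancel. To prescribe the volumes of the cuts, we adapt Shephard's realization of log-concave sequences as mixed volumes of two simplices~\cite{Shephard}. Our version concerns a whole family of coconvex bodies in the sense of~\cite{KT}. The related problem of prescribing the slice volumes of a polytope is discussed by Shapiro~\cite{Shapiro}.

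\section{Geometry of tent functions and their data}

We begin by describing the data sets that have a given optimum. We then express the relevant integrals through level sets.

\subsection{Data with a prescribed optimum}

\begin{definition}
A \emph{tent function} $h$ is a minimum of finitely many affine functions on a $d$-polytope $P$, its \emph{domain}, and equals $-\infty$ outside $P$. Its \emph{cells} are its $d$-dimensional regions of linearity, and its \emph{vertices} are the vertices of the cells. Let $L(h)$ be the space of continuous functions on $P$ that are affine on each cell. We call $h$
\begin{itemize}
\item \emph{rational} if its vertices and its values at the vertices are rational;
\item \emph{rigid} if $L(h)$ is spanned by $h$ and the affine functions;
\item \emph{balanced} if it is rational and $\int ge^h\in\Q$ for each $g\in L(h)$ with rational values at the vertices.
\end{itemize}
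The \emph{normalization} of $h$ is $h^\natural(x)=h(Zx_1,x_2,\dots,x_d)$, where $Z=\int e^h$.
\end{definition}

We have $\int e^{h^\natural}=1$, and $h^\natural$ is balanced if $h$ is. A rigid rational tent function is balanced as soon as
\begin{equation}\label{eq:three}
\int e^h\in\Q,\qquad\int he^h\in\Q,\qquad\int xe^{h(x)}\,dx\in\Q^d.
\end{equation}

\begin{definition}
Let $h$ be a tent function with $\int e^h=1$, and let $X\subset P$ be a finite set containing its vertices. A \emph{sweep} of $h$ onto $X$ is a weight vector of the form
\[
w_x=\int\lambda_x(z)e^{h(z)}\,dz\qquad(x\in X).
\]
Here the $\lambda_x\ge0$ are measurable, and for almost every $z\in P$ we require that $\sum_x\lambda_x(z)=1$, that $\sum_x\lambda_x(z)x=z$, and that $\lambda_x(z)=0$ unless $x$ lies in the cell containing $z$. We write $\cW(h,X)$ for the convex set of sweeps.
\end{definition}

Barycentric coordinates on triangulations of the cells give sweeps. We regard a sweep as a data set by discarding the points of weight zero. Part (i) of the next lemma is a reformulation of \cite[Theorem~3.7]{RSU}.

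\begin{lemma}\label{lem:sweep}
Let $h$ be a tent function with $\int e^h=1$.
\begin{enumerate}
\item[(i)] A data set has MLE $e^h$ if and only if it is a sweep of $h$.
\item[(ii)] If $h$ is balanced and $X\subset\Q^d$, then rational vectors are dense in $\cW(h,X)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For a sweep $w$ and a log-concave density $e^g$, the inequalities of Jensen and Gibbs give
\[
\sum_xw_xg(x)\le\int ge^h\le\int he^h=\sum_xw_xh(x).
\]
Conversely, suppose that $(X,w)$ has MLE $e^h$. By \cite[Theorem~3.7]{RSU}, the vector $w$ is a nonnegative combination of the sweeps defined by the regular triangulations of $X$ that refine the subdivision of $h$. All these vectors have coordinate sum $1$, so the combination is convex.

(ii) Suppose that $y\in\R^X$ is such that $w\cdot y$ is constant on $\cW(h,X)$. On a cell $\sigma$, consider the upper and lower envelopes of the convex hull of the points $(x,y_x)$ with $x\in X\cap\sigma$. Each envelope has the form $\sum_x\lambda_x(z)y_x$ for the barycentric coordinates of a triangulation of $\sigma$. The two envelopes therefore have the same integral against $e^h$, so they coincide. Thus $y$ is affine on each $X\cap\sigma$, and is the restriction of an element of $L(h)$.

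It follows that the affine hull of $\cW(h,X)$ is defined by the equations $\sum_xw_xg(x)=\int ge^h$ for $g\in L(h)$. The space $L(h)$ has a basis with rational values on $X$, and $h$ is balanced, so this affine hull is defined over $\Q$. Its rational points are dense in every convex subset with nonempty relative interior.
\end{proof}

To approximate data and not only densities, we must approximately preserve the cells. Let $\int e^h=1$. We say that tent functions $h_k$ converge to $h$ \emph{cellwise} if their domains lie in a common bounded set, $\int e^{h_k}\to1$, and the following holds. On every compact convex subset of the interior of a cell of $h$, the functions $h_k$ are affine for large $k$ and converge uniformly to $h$.

\begin{lemma}\label{lem:transfer}
Let $\mu$ be a rational data set with MLE $e^h$, and let $h_k\to h$ cellwise. Every neighborhood of $\mu$ contains, for all large $k$, a data set with MLE $\exp(h_k^\natural)$. If $h_k$ is balanced, this data set can be chosen rational, and its heights are then rational.
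\end{lemma}

\begin{proof}
Normalization preserves cellwise convergence, so assume $h_k=h_k^\natural$. Write $\mu$ as a sweep of $h$ with functions $\lambda_x$. Fix a small rational $\varepsilon>0$. For each cell $\sigma$, let $\Lambda_\sigma$ be the homothety of ratio $1-\varepsilon$ about a rational interior point of $\sigma$. The images of the measures $e^h|_\sigma$ under the maps $\Lambda_\sigma$ add up to a probability density $f_\varepsilon$. Since $h$ is Lipschitz on $P$, we have $f_\varepsilon\le(1+O(\varepsilon))e^h$. Hence there is a number $\theta=1-O(\varepsilon)$ in $(0,1)$ with $\theta f_\varepsilon\le e^{h_k}$ for all large $k$. Moreover, each $\Lambda_\sigma(\sigma)$ lies in a single cell of $h_k$ for large $k$.

At a point $\Lambda_\sigma(z)$ with $z\in\sigma$, send the part $\theta f_\varepsilon$ of the density $e^{h_k}$ to the points $\Lambda_\sigma(x)$, in the proportions $\lambda_x(z)$. Send all remaining mass to the vertices of $h_k$ by barycentric coordinates. The result is a sweep of $h_k$. All supports lie in a fixed bounded set, so its distance from $\mu$ is $O(\varepsilon)$. If $h_k$ is rational, then so are the points used. Now apply Lemma~\ref{lem:sweep}.
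\end{proof}

\subsection{Level sets and exponentials}

By a \emph{spline} we mean a piecewise polynomial function on $\R$ with finitely many knots that is constant near $-\infty$ and zero near $+\infty$. It is \emph{rational} if its knots and coefficients are. A function given on $[a,b]$ is always extended by its value at $a$ to the left and by zero to the right; smoothness then refers to $[a,b]$. Put
\[
I_0(F)=\int_\R F(t)e^t\,dt,\qquad I_1(F)=\int_\R F(t)(1+t)e^t\,dt.
\]
For a tent function $h$, let $V(t)=\vol\{h\ge t\}$ and $M(t)=\int_{\{h\ge t\}}x\,dx$. Fubini's theorem gives
\begin{equation}\label{eq:layer}
\int e^h=I_0(V),\qquad\int he^h=I_1(V),\qquad\int xe^{h(x)}\,dx=I_0(M).
\end{equation}
Between consecutive vertex heights, the level sets are Minkowski interpolations of two polytopes. Thus $V$ and the coordinates of $M$ are splines, defined over the same field as $h$, and $V$ has degree at most $d$. By the Brunn--Minkowski inequality, $V^{1/d}$ is concave, and hence continuous, on $(-\infty,\max h)$.

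For every spline $F$ there is a unique spline $B$ with
\begin{equation}\label{eq:potential}
B+2B'+B''=F\quad\text{on each piece.}
\end{equation}
We call $B$ the \emph{potential} of $F$. It has the same degree and field of definition as $F$. Write $[G]_r=G(r+)-G(r-)$. Since $Fe^t=(Be^t)''$ on each piece, integration by parts yields
\begin{equation}\label{eq:jumps}
I_0(F)=-\sum_re^r[B+B']_r,\qquad
I_1(F)=-\sum_re^r\big((1+r)[B+B']_r-[B]_r\big).
\end{equation}

\begin{lemma}\label{lem:LW}
Let $e^h$ be the MLE of an algebraic data set with algebraic heights. Then $\max h\ge0$, and the potential of $V$ is $C^1$ on $\R\setminus\{0\}$.
\end{lemma}

\begin{proof}
The numbers $I_0(V)=1$ and $I_1(V)=\sum_iw_iy_i^*$ are algebraic, and so are the knots and jumps in~\eqref{eq:jumps}. By the Lindemann--Weierstrass theorem \cite[Theorem~1.4]{Baker}, the exponentials of distinct algebraic numbers are linearly independent over the algebraic numbers. Hence $[B]_r=[B']_r=0$ for $r\ne0$. Since $I_0(V)\ne0$, there is a jump at $0$. But $B$ vanishes to the right of $\max h$.
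\end{proof}

We use the following facts from \cite[Theorems 2.2 and 2.15, Remark 2.4]{DSS}. For $\mu\in\cQ_d$, there is a unique upper semicontinuous log-concave density $f_\mu$ maximizing $\int\log f\,d\mu$. It is affinely equivariant, and positive on the interior of the convex hull of the support of $\mu$. If $\mu_k\to\mu$ in $\cQ_d$, then $f_{\mu_k}\to f_\mu$ in $L^1$, and
\[
\limsup_{k\to\infty,\;x\to z}f_{\mu_k}(x)\le f_\mu(z)\qquad(z\in\R^d).
\]
For $z$ in the interior of $\{f_\mu>0\}$, the limit exists and equals $f_\mu(z)$. We set $b_\mu=\log\max f_\mu$ and $V_\mu(t)=\vol\{f_\mu\ge e^t\}$.

\begin{lemma}\label{lem:cont}
If $\mu_k\to\mu$ in $\cQ_d$, then $b_{\mu_k}\to b_\mu$, and $V_{\mu_k}\to V_\mu$ locally uniformly on $(-\infty,b_\mu)$.
\end{lemma}

\begin{proof}
For large $k$ we have $f_{\mu_k}\ge c>0$ on a fixed ball. The same bound holds on the convex hull of this ball and a maximizer of $f_{\mu_k}$. That hull has volume at most $1/c$, so the maximizers stay bounded. This gives $\limsup b_{\mu_k}\le b_\mu$, and convergence at interior points gives $\liminf b_{\mu_k}\ge b_\mu$. The second claim follows from $L^1$ convergence, because the functions $V_{\mu_k}$ are monotone and $V_\mu$ is continuous on $(-\infty,b_\mu)$.
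\end{proof}

\section{Rational solutions in dimension four and higher}

In this section we prove our main result.

\begin{theorem}\label{thm:main}
Let $d\ge4$ and $\mu\in\cQ_d$. The following are equivalent.
\begin{enumerate}
\item[(a)] $\max f_\mu\ge1$.
\item[(b)] $\mu$ is a limit of rational data sets all of whose heights are rational.
\item[(c)] $\mu$ is a limit of algebraic data sets all of whose heights are algebraic.
\end{enumerate}
\end{theorem}

Any $\mu\in\cQ_d$ satisfies (a) after contraction by a suitable rational factor. Undoing the contraction shifts all heights by the same constant, which gives the following.

\begin{cor}
For $d\ge4$, the rational data sets for which all differences $y_i^*-y_j^*$ are rational are dense in $\cQ_d$.
\end{cor}

The proof has three ingredients. We find small corrections to $V$ and $M$ that make the integrals~\eqref{eq:layer} rational. We realize such corrections by polyhedral cuts. We then show that the resulting tent function is rigid, so that no further integrals need to be controlled.

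\subsection{Cancelling exponentials with small splines}

Fix rationals $a<0<b$, and let $E$ be the $\Q$-span of the numbers $e^r$ with $r\in\Q\cap[a,b]$. By~\eqref{eq:jumps}, we have $I_0(F),I_1(F)\in E$ for every rational spline $F$ on $[a,b]$.

\begin{lemma}\label{lem:spline}
Let $\xi_0,\xi_1\in E$ and $\varepsilon>0$. There is a rational $C^1$ spline $S$ on $[a,b]$, of degree at most $4$, such that $|S|,|S'|,|S''|\le\varepsilon$ and
\[
I_0(S)\equiv\xi_0,\qquad I_1(S)\equiv\xi_1\pmod\Q.
\]
\end{lemma}

\begin{proof}
By linearity, we may assume that $\xi_0,\xi_1\in\Q e^r$ for a single $r\neq0$. Let $J$ be the closed interval between $0$ and $r$. The potential $B$ of $S$ will be a rational $C^3$ quartic spline on $J$, and zero outside $J$. Only $0$ and $r$ then contribute to~\eqref{eq:jumps}, and the contribution of $0$ is rational. So the two congruences hold if $B(r)$ and $B'(r)$ take certain rational values.

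Let $Y$ solve $Y+2Y'+Y''=0$ with these initial values at $r$. By the equation, all derivatives of $Y$ at $r$ are rational. For a piecewise continuous function $u$ on $J$, let $B_u$ have fourth derivative $u$ and agree with $Y$ at $r$ up to order three. Put $S_u=B_u+2B_u'+B_u''$. Then $S_u(r)=S_u'(r)=0$. The map $u\mapsto(S_u,S_u',S_u'')$ is affine, is continuous in the supremum norm, and vanishes at $u=Y^{(4)}$.

Take a step function $u$, with rational values and knots, that is uniformly close to $Y^{(4)}$. Then $B_u$ is a rational $C^3$ quartic spline on $J$, the functions $S_u,S_u',S_u''$ are small, and $S_u(0),S_u'(0)$ are rational.

The functionals $u\mapsto\int_Jt^ju\,dt$ for $0\le j\le3$ are linearly independent on rational step functions. Hence, by changing $u$, we can change the derivatives of $B_u$ at $0$ of orders $0,\dots,3$ by any rational amounts. In particular, there are fixed rational step functions $u_1,u_2$ that the linear part of $u\mapsto(S_u(0),S_u'(0))$ sends to $(1,0)$ and $(0,1)$. Replace $u$ by $u-S_u(0)u_1-S_u'(0)u_2$. This small change gives $S_u(0)=S_u'(0)=0$. The extension of $S_u$ by zero is the required spline.
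\end{proof}

\subsection{One corner}

Let $d\ge3$ and $O=\R_{\ge0}^d$.

\begin{definition}
A rational $C^1$ spline $U$ on $[a,b]$ of degree at most $d$ is \emph{admissible} if, on each closed piece,
\[
U>0,\qquad U'>0,\qquad d\,UU''>(d-1)(U')^2.
\]
We put $\size(U)=2\,(d!\,U(a))^{1/d}\,U(b)/U(a)$.
\end{definition}

The third inequality says that $U^{1/d}$ has positive second derivative.

\begin{lemma}\label{lem:corner}
Let $U$ be admissible. There is a rational convex polyhedron $N\subset O\times[a,b]$ whose slices $N_t\subset O$ decrease with $t$ and have the following properties for $t\in[a,b]$.
\begin{enumerate}
\item[(i)] $N_t+O=N_t$, and $O\setminus N_t\subset[0,\size(U)]^d$.
\item[(ii)] Every vertex of $N_t$ lies on the boundary of $O$.
\item[(iii)] $\vol(O\setminus N_t)=U(t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a grid $t_j=a+j\delta$, $0\le j\le n$, with $t_n=b$, that contains all knots of $U$. Define rational Bernstein coefficients $\omega_0,\dots,\omega_{nd}$ by
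\[
U(t_j+s\delta)=\sum_{k=0}^d\omega_{jd+k}\binom dks^k(1-s)^{d-k}\qquad(0\le s\le1).
\]
Explicitly, $\omega_{jd+k}=\sum_{l=0}^k\binom kl\binom dl^{-1}\delta^lU^{(l)}(t_j+)/l!$. For small $\delta$, this shows that the $\omega_m$ are positive and increasing. For $m=jd+k$ with $0<k<d$, it also gives
\[
\omega_{m-1}\omega_{m+1}-\omega_m^2=\delta^2\Big(\frac{UU''}{d(d-1)}-\frac{(U')^2}{d^2}\Big)(t_j+)+O(\delta^3),
\]
uniformly in $m$. Fix $\delta$ so small that these numbers are positive, and put $\rho_m=\omega_m/\omega_{m-1}>1$. For $0<m<nd$ we then have
\begin{equation}\label{eq:bern}
\rho_{m+1}>\rho_m\ \text{ if }d\nmid m,\qquad
\omega_{m+1}-\omega_m=\omega_m-\omega_{m-1}\ \text{ if }d\mid m.
\end{equation}
The second relation holds because $U$ is $C^1$.

We now grow a simplex by moving its vertices outwards, one at a time in cyclic order. Choose positive rationals $\alpha_1,\dots,\alpha_d\le2(d!\,\omega_0)^{1/d}$ with product $d!\,\omega_0$. Put $z_i=\alpha_ie_i$ for $1\le i\le d$, and $z_{m+d}=\rho_mz_m$ for $1\le m\le nd$. The simplex
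\[
\Sigma_m=\conv(0,z_{m+1},\dots,z_{m+d})
\]
has volume $\omega_m$. It is obtained from $\Sigma_{m-1}$ by attaching $\sigma_m=\conv(z_m,\dots,z_{m+d})$ along a facet. Let $N_a$ be the closure of $O\setminus\Sigma_0$. Define a continuous function $\psi$ on $N_a$ that is affine on each $\sigma_m$, equals $b$ outside $\Sigma_{nd}$, and satisfies $\psi(z_{jd+i})=t_j$ for $1\le i\le d$.

We claim that $\psi$ is concave. It suffices to check this across the interior walls, which are the simplices $\conv(z_{m+1},\dots,z_{m+d})$ for $1\le m\le nd$. For $m=nd$ it follows from $\psi\le b$. For $m<nd$, let $\ell$ and $\nu$ be the linear forms that agree on the wall with $\psi$ and with $1$. Write $\psi=\ell+s_-(\nu-1)$ on $\sigma_m$ and $\psi=\ell+s_+(\nu-1)$ on $\sigma_{m+1}$. We need $s_+\le s_-$. Evaluating at $z_m=z_{m+d}/\rho_m$ and at $z_{m+d+1}=\rho_{m+1}z_{m+1}$ gives
\[
s_-=\frac{\delta\rho_m}{\rho_m-1}-\psi(z_{m+d}),\qquad
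s_+=\frac{\delta}{\rho_{m+1}-1}-\psi(z_{m+1}).
\]
If $d\mid m$, then $\psi(z_{m+d})=\psi(z_{m+1})$, and~\eqref{eq:bern} gives $s_-=s_+$. Otherwise $\psi(z_{m+d})=\psi(z_{m+1})+\delta$, and
\[
s_--s_+=\frac\delta{\rho_m-1}-\frac\delta{\rho_{m+1}-1}>0.
\]
This proves the claim. Set $N=\{(z,t):z\in N_a,\ a\le t\le\psi(z)\}$.

A bounded concave function on a ray is nondecreasing, so $N_t+O=N_t$. Also $O\setminus N_t\subset\Sigma_{nd}$ and $\prod_m\rho_m=U(b)/U(a)$. This proves (i). Each vertex of $N_t$ lies on an edge of some $\sigma_m$. It therefore has at most two nonzero coordinates, which proves (ii).

For (iii), let $t=t_j+s\delta$ with $0\le s\le1$. For $1\le k\le d$, the simplex $\sigma_{jd+k}$ has $k$ vertices with $\psi=t_{j+1}$, and its other vertices have $\psi=t_j$. The sum of $k$ barycentric coordinates of a uniform point in a $d$-simplex is distributed as the $k$-th smallest of $d$ independent uniform variables on $[0,1]$. Consequently
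\[
\vol(O\setminus N_t)=\omega_{jd}+\sum_{k=1}^d(\omega_{jd+k}-\omega_{jd+k-1})\sum_{l=k}^d\binom dls^l(1-s)^{d-l}=U(t).\qedhere
\]
\end{proof}

\subsection{Many corners and rigidity}

\begin{definition}\label{def:tower}
A \emph{tower} over $[a,b]$ is a family of $d$-polytopes
\[
K_t=\{x:u\cdot x\le\beta_u(t)\text{ for all }u\}\qquad(a\le t\le b)
\]
with a common normal fan, where $u$ runs over rational generators of its rays. We require that
\begin{enumerate}
\item[(i)] each support number $\beta_u$ is rational, piecewise linear, concave and strictly decreasing;
\item[(ii)] for each $t\in(a,b)$, some $\beta_u$ is affine near $t$.
\end{enumerate}
The tent function of the tower is $x\mapsto\max\{t:x\in K_t\}$. A \emph{corner} is a simplicial maximal cone $c$ of the fan. We write $v_c(t)$ for the corresponding vertex of $K_t$, and fix a rational matrix $T_c$ with $|\det T_c|=1$ whose rows generate $c$.
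\end{definition}

Given a set of corners, call $R>0$ \emph{safe} if, for each $t$, the boxes $v_c(t)-T_c^{-1}[0,R]^d$ are pairwise disjoint and each box strictly satisfies the inequalities of $K_t$ that are not tight at $v_c(t)$. By compactness, all small $R$ are safe.

\begin{lemma}\label{lem:cut}
Consider a tower in dimension $d\ge3$, a set of corners, and a safe $R$. For each of these corners $c$, let $U_c$ be admissible with $\size(U_c)\le R$, and let $N^c$ be as in Lemma~\ref{lem:corner}. Remove from $K_t$ the disjoint pieces
\[
v_c(t)-T_c^{-1}(O\setminus N_t^c),
\]
which have volumes $U_c(t)$. The remaining sets $\widetilde K_t$, $a\le t\le b$, are the level sets $\{\tilde h\ge t\}$ of a rigid rational tent function $\tilde h$ with domain $\widetilde K_a$ and maximum $b$.
\end{lemma}

\begin{proof}
The set $H=\{(x,t):a\le t\le b,\ x\in\widetilde K_t\}$ is given by the conditions $x\in K_t$ and $(T_c(v_c(t)-x),t)\in N^c$. Each coordinate of $T_c(v_c(t)-x)$ is a positive multiple of some $\beta_u(t)-u\cdot x$, and so is concave in $(x,t)$. By Lemma~\ref{lem:corner}(i), the inequalities of $N^c$ have the form $p\cdot z\ge qt+r$ with $p\ge0$. Hence $H$ is a rational convex polytope, and its slices decrease with $t$. So $\tilde h(x)=\max\{t:x\in\widetilde K_t\}$ is a rational tent function with the stated level sets.

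Let $F_u(t)=\{x\in\widetilde K_t:u\cdot x=\beta_u(t)\}$. Since $\beta_u$ is strictly decreasing, $\tilde h=t$ on $F_u(t)$. A face of $K_t$ of positive dimension is connected and has at least two vertices, so the disjoint closed boxes cannot cover it. Thus $F_u(t)$ has dimension $d-1$. Likewise, as $d\ge3$, the sets $F_u(t)$ and $F_{u'}(t)$ meet whenever the corresponding facets of $K_t$ share a ridge.

Let $g\in L(\tilde h)$. The top set $\widetilde K_b$ is a cell, so after subtracting an affine function we may assume that $g=0$ there. Suppose that $\beta_u$ is affine on $[t',t'']$. The union of the $F_u(t)$ over this interval is convex, because it is the projection of a face of $H\cap\{t'\le t\le t''\}$. On this union $\tilde h=\beta_u^{-1}(u\cdot x)$ is affine, and therefore so is $g$. If $g$ is constant on $F_u(t'')$, then on the union it is an affine function of $u\cdot x$, and hence of $\tilde h$.

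Descending from $t=b$, we find that $g$ has a constant value $\gamma_u(t)$ on $F_u(t)$, and that $\gamma_u$ is affine on every interval on which $\beta_u$ is. Facets that share a ridge give the same function, so $\gamma_u=\gamma$ does not depend on $u$. By Definition~\ref{def:tower}(ii), the function $\gamma$ is affine on $[a,b]$.

Finally, let $x$ be a vertex of $\tilde h$ and $t=\tilde h(x)$. Then $(x,t)$ is a vertex of $H$, so $x$ is a vertex of $\widetilde K_t$. By Lemma~\ref{lem:corner}(ii) and disjointness of the boxes, $x$ is not interior to $K_t$. It therefore lies in some $F_u(t)$. Thus $g-\gamma\circ\tilde h\in L(\tilde h)$ vanishes at all vertices, and so it is zero.
\end{proof}

\subsection{Approximating a data set}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Clearly (b) implies (c). Lemmas~\ref{lem:LW} and~\ref{lem:cont} show that (c) implies (a).

Assume (a). Condition (b) defines a closed set, so we may approximate $\mu$ first. After a slight contraction we have $\max f_\mu>1$. Rational data sets are dense, so by Lemma~\ref{lem:cont} we may assume that $\mu$ is a rational data set whose MLE $e^h$ satisfies $\max h>0$. By Lemma~\ref{lem:transfer}, it suffices to construct balanced tent functions $h_k$ that converge to $h$ cellwise.

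\smallskip\noindent\emph{Step 1: A generic rational approximation.}
Let $\ell_\sigma$ be the affine function that agrees with $h$ on the cell $\sigma$. Write the domain of $h$ as $P=\bigcap_i\{g_i\ge0\}$, with finitely many nonconstant rational affine functions $g_i$. Fix a rational $a<\min(0,\min_Ph)$. Choose rational affine functions $\ell_{\sigma,k}\to\ell_\sigma$, and define on $\R^d$
\[
\varphi_k(x)=\min\Big\{\min_\sigma\ell_{\sigma,k}(x),\ \min_i\big(a+kg_i(x)\big)\Big\}+n_k\cdot x.
\]
The regions of linearity do not depend on $n_k$. We choose $n_k\in\Q^d$, with $|n_k|\le1/k$, so that $\varphi_k$ is nonconstant on every facet of every region.

For large $k$, the set $\{\varphi_k\ge a\}$ is a polytope, and it lies in any prescribed neighborhood of $P$. The restrictions of $\varphi_k$ to these polytopes converge to $h$ cellwise, and $\max\varphi_k\to\max h$. Fix a large $k$, let $b=\max\varphi_k>0$, and put $K^0_t=\{\varphi_k\ge t\}$.

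In each nonzero rational direction, the support number of $K_t^0$ is a rational, concave, piecewise linear function of $t\in[a,b]$. It is strictly decreasing because $\varphi_k$ is continuous. For $a<t<b$, the hypersurface $\{\varphi_k=t\}$ meets the facets of the regions in dimension at most $d-2$. So it meets the interior of a region, on which $\varphi_k=r-u\cdot x$, say. For $s$ near $t$, the vector $u$ is then a facet normal of $K_s^0$ with support number $r-s$.

\smallskip\noindent\emph{Step 2: A tower with opposite corners.}
The $K_t^0$ are Minkowski interpolations of finitely many rational polytopes. Let $Q_0$ be the Minkowski sum of these polytopes and their negatives. Its normal fan is centrally symmetric and refines that of every $K_t^0$. Let $C$ be a maximal cone of this fan.

Choose $d+1$ disjoint small spherical caps $\{u:|u|=1,\ u\cdot q_j\ge1\}$, for $0\le j\le d$, in the interior of $C$. Choose linearly independent vectors $u_{j1},\dots,u_{jd}$ on the boundary of the $j$-th cap. Then $\pm q_j$ are vertices of $\{x:|u_{ji}\cdot x|\le1\text{ for all }i,j\}$, and exactly $d$ inequalities are tight at each of them. This persists under small perturbations, so we may take the $u_{ji}$ and $q_j$ rational. For sufficiently small, affinely independent $p_0,\dots,p_d\in\Q^d$, the polytope
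\[
Q_1=\{x:|u_{ji}\cdot(x-p_j)|\le1\text{ for all }i,j\}
\]
has simple vertices $p_j\pm q_j$. Their normal cones are $\pm c_j$, where $c_j\subset C$ is generated by $u_{j1},\dots,u_{jd}$.

Take a rational $\eta>0$ such that $\eta(Q_0+Q_1)$ lies in the ball of radius $1/k$ about the origin, and put
\[
K_t=K_t^0+\eta(Q_0+Q_1).
\]
All these polytopes have the normal fan of $Q_0+Q_1$. By Step 1 they form a tower, and the cones $\pm c_j$ are corners. All $c_j$ select the same vertex of $K_t^0+\eta Q_0$, and so do all $-c_j$. Hence
\begin{equation}\label{eq:mid}
\tfrac12\big(v_{c_j}(t)+v_{-c_j}(t)\big)=m(t)+\eta p_j
\end{equation}
for a rational piecewise linear function $m$ that does not depend on $j$. Choose $T_{-c_j}=-T_{c_j}$, and a safe $R$ for which the boxes have diameter less than $1/k$.

\smallskip\noindent\emph{Step 3: Balancing.}
Let $V$ and $M$ belong to the tent function of the tower. We apply Lemma~\ref{lem:cut} with the same spline $U_j$, and the same polyhedron $N$, at the two corners $\pm c_j$. The two removed pieces are reflections of each other in the point~\eqref{eq:mid}. The new tent function $h_k$ therefore has
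\[
\widetilde V=V-2\sum_jU_j,\qquad\widetilde M=M-2\sum_j(m+\eta p_j)U_j.
\]

The polynomial $G(t)=1+(t-a+1)^d$ is admissible, since
\[
d\,GG''-(d-1)(G')^2=d^2(d-1)(t-a+1)^{d-2}.
\]
Fix a rational $\kappa>0$ with $\size(\kappa G)<R$. Because $d\ge4$, adding sufficiently small splines from Lemma~\ref{lem:spline} to $\kappa G$ preserves admissibility and the bound on the size. This is the only step that needs $d\ge4$ rather than $d\ge3$.

First use Lemma~\ref{lem:spline} to choose a small $S$ such that $U=\kappa G+S$ satisfies
\[
I_0\big(V-2(d+1)U\big)\in\Q,\qquad I_1\big(V-2(d+1)U\big)\in\Q.
\]
The vector $\zeta=I_0\big(M-2\sum_j(m+\eta p_j)U\big)$ lies in $E^d$. The $p_j$ are rational and affinely independent, so there are $\xi_0,\dots,\xi_d\in E$ with
\[
\sum_j\xi_j=0,\qquad2\eta\sum_j\xi_jp_j=\zeta.
\]
Use the lemma again to choose small $S_1,\dots,S_d$ with $I_0(S_j)\equiv\xi_j\pmod\Q$. Put $S_0=-S_1-\dots-S_d$ and $U_j=U+S_j$. Then $\sum_jU_j=(d+1)U$, so $I_0(\widetilde V)$ and $I_1(\widetilde V)$ are rational. Moreover
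\[
I_0(\widetilde M)=\zeta-2\eta\sum_jI_0(S_j)p_j\in\Q^d.
\]
Thus $h_k$ satisfies~\eqref{eq:three}. It is rigid by Lemma~\ref{lem:cut}, and hence balanced.

\smallskip\noindent\emph{Step 4: Convergence.}
On its domain, the tent function of the tower is the maximum of $\varphi_k(x-q)$ over $q\in\eta(Q_0+Q_1)$. Let $D$ be a compact convex set in the interior of a cell of $h$. On a fixed neighborhood of $D$, this function is affine for large $k$ and converges uniformly to $h$. The interior of that neighborhood then contains no vertex of any $K_t$. All removed pieces lie within $1/k$ of such vertices, so they miss $D$ for large $k$. Finally, the $h_k$ are uniformly bounded above, and their domains eventually lie in any neighborhood of $P$. Dominated convergence gives $\int e^{h_k}\to1$. Hence $h_k\to h$ cellwise.
\end{proof}

\section{Transcendentality and its exceptions in low dimensions}

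In dimension three, the potential of $V$ is only cubic, and its smoothness forces a concavity property. We show that this makes algebraic solutions rare, although it does not exclude them.

\subsection{Transcendentality on an open dense set}

Let $\cA_d$ be the closure in $\cQ_d$ of the algebraic data sets all of whose heights are algebraic.

\begin{theorem}\label{thm:low}
For $d\le3$, the set $\cA_d$ is nowhere dense in $\cQ_d$ and contains no Gaussian distribution. Moreover, every $\mu\in\cA_3$ satisfies
\begin{equation}\label{eq:flat}
\liminf_{s\downarrow0}\ \frac1s\vol\{f_\mu\ge e^{-s}\max f_\mu\}>0.
\end{equation}
\end{theorem}

\begin{proof}
Let $h$ be as in Lemma~\ref{lem:LW}, let $b=\max h\ge0$, and let $B$ be the potential of $V$. At a knot $r<b$ with $r\ne0$, the functions $B$, $B'$ and $V$ are continuous. By~\eqref{eq:potential} and the concavity of $V^{1/d}$,
\[
[B'']_r=0,\qquad[B''']_r=[V']_r\le0.
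\]

Suppose first that $d\le2$. Then $B''$ is piecewise constant, so it vanishes on $(-\infty,0)$. Hence $V$ is constant there. This means that $h\ge0$ on its domain, and so $V\le1$. By Lemma~\ref{lem:cont}, every $\mu\in\cA_d$ has $\vol\{f_\mu>0\}\le1$. This excludes all distributions with support $\R^d$, which are dense.

Now let $d=3$. Then $B''$ is piecewise linear, and it is concave on each of $(-\infty,0)$ and $(0,b)$. It vanishes near $-\infty$, so $B''\le0$ and $B'''\le0$ on $(-\infty,0)$. There $V''=B''+2B'''\le0$ on each piece, and $V'$ only jumps downwards. Thus
\begin{equation}\label{eq:neg}
V\text{ is concave on }(-\infty,0).
\end{equation}
If $b>0$, then $B(b)=B'(b)=0$, and so $B(t)=\int_t^b(\tau-t)e^{\tau-t}V(\tau)\,d\tau$ for $0<t<b$. It follows that
\[
B''(t)=V(t)+\int_t^b(2+\tau-t)e^{\tau-t}V(\tau)\,d\tau.
\]
As $V$ is nonincreasing, we obtain $V(b-s)\le B''(b-s)\le(1+s)e^sV(b-s)$ for $0<s<b$. Since $B''$ is nonnegative and concave on $(0,b)$, the ratio $B''(b-s)/s$ is nonincreasing in $s$. Therefore
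\begin{equation}\label{eq:pos}
(1+s)e^s\,\frac{V(b-s)}s\ge\frac{V(b-s')}{s'}\qquad(0<s<s'<b).
\end{equation}

Let $\mu\in\cA_3$. By Lemma~\ref{lem:cont}, we have $b_\mu\ge0$, and both \eqref{eq:neg} and~\eqref{eq:pos} hold for $V_\mu$ and $b_\mu$. If $b_\mu>0$, then~\eqref{eq:pos} with a fixed $s'$ gives~\eqref{eq:flat}. If $b_\mu=0$, then~\eqref{eq:neg} shows that the positive ratio $V_\mu(-s)/s$ is nonincreasing in $s$, which again gives~\eqref{eq:flat}.

For a Gaussian, the volume in~\eqref{eq:flat} is a multiple of $s^{3/2}$. So no Gaussian lies in $\cA_3$. Finally, take any rational data set, with MLE $e^h$. Add to $h$ generic linear forms tending to zero. The resulting functions $h_k$ converge to $h$ cellwise, and each has a unique maximizer. For $\exp(h_k^\natural)$, the volume in~\eqref{eq:flat} is then a multiple of $s^3$ for small $s$. By Lemma~\ref{lem:transfer}, the complement of the closed set $\cA_3$ is dense.
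\end{proof}

\begin{question}
Theorem~\ref{thm:main} describes $\cA_d$ for $d\ge4$. Is there a similarly explicit description of $\cA_3$?
\end{question}

\subsection{Convex hulls of volume one}

\begin{theorem}\label{thm:volone}
For every $d\ge3$ there is a rational data set $(X,w)$ in $\R^d$ with $\vol(\conv(X))=1$ whose heights are rational and not all equal.
\end{theorem}

\begin{proof}
Let $d=3$ first. For a small rational $\theta>0$, put $a=-\theta$ and $b=\theta^2$. Consider the potential $B$ that equals $V_0-q(t-a)^3/6$ on $[a,0]$ and $(b-t)^2/2+p(b-t)^3/6$ on $(0,b]$. It is $C^1$ on $\R\setminus\{0\}$ and belongs to the spline
\[
V(t)=\begin{cases}
V_0-q\big(s+s^2+\tfrac16s^3\big),&s=t-a,\quad a\le t\le0,\\
1+(p-2)s+(\tfrac12-p)s^2+\tfrac16ps^3,&s=b-t,\quad0<t\le b.
\end{cases}
\]
By~\eqref{eq:jumps}, the conditions $I_0(V)=V_0$ and $[V']_0=0$ read
\begin{align*}
q\big(\tfrac12+\tfrac16\theta\big)&=1+\tfrac12(p-1)\theta^2-\tfrac16p\theta^4,\\
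q\big(1+2\theta+\tfrac12\theta^2\big)&=p-2+(1-2p)\theta^2+\tfrac12p\theta^4.
\end{align*}
At $\theta=0$, this linear system has the unique solution $(p,q)=(4,2)$. So it has a nearby rational solution for small $\theta$. Choose $V_0\in\Q$ to make $V$ continuous at $0$. Then $V$ is a rational $C^1$ cubic spline on $[a,b]$, with $I_0(V)=V(a)=V_0$ and $I_1(V)\in\Q$. As $\theta\to0$, we have $V\to1$ and $V'\to-2$ uniformly, while $V''$ tends to $-4$ on the first piece and to $-7$ on the second.

Take the tower of cubes, centered at the origin, with side length $r-\kappa t$, where $r=1+10^{-3}$ and $3\kappa r^2=2-10^{-3}$. Put $U=\big((r-\kappa t)^3-V\big)/8$. As $\theta\to0$, we have
\[
8U\to r^3-1,\qquad8U'\to10^{-3},\qquad\liminf8U''\ge4,
\]
uniformly on $[a,b]$. For small $\theta$, therefore, $U$ is admissible and $\size(U)<1/3$. The number $1/3$ is safe when the $T_c$ are diagonal sign matrices.

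Cut all eight corners with the same polyhedron $N$. Lemma~\ref{lem:cut} gives a rigid rational tent function $h$ whose level sets have volume $V$. It is nonconstant. By symmetry $\int xe^h=0$, so $h$ is balanced. Both $\int e^h$ and the volume of the domain equal $V_0$, so the domain of $h^\natural$ has volume $1$. Lemma~\ref{lem:sweep} now gives the required data set.

For $d>3$, take the product of this data set with the uniform distribution on $\{0,1\}^{d-3}$. It is a sweep of $h^\natural(x_1,x_2,x_3)$ on the product of the domain with $[0,1]^{d-3}$.
\end{proof}

\begin{remark}
Weights in the cone over the secondary polytope give constant heights \cite[Corollary~3.9]{RSU}. So Theorem~\ref{thm:volone} contradicts the second assertion of \cite[Theorem~3.7]{GHKKSS}. The argument given there expresses each $e^{y_i^*}$ as a rational function of $y^*$. That expression is derived from the critical equations of a maximal triangulation, and it requires their coefficient matrix to be defined and invertible at $y^*$. It does not cover optima such as ours, which have a cell on which the density is constant.
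\end{remark}

\subsection{A sample with two heights}

\begin{example}\label{ex:final}
We close by verifying Example~\ref{ex:intro}. Multiply its first coordinates by $80/3$. The points become the orbits, under sign changes, of
\[
\pA=(3,0,1),\qquad\pB=(1,1,0),\qquad\pC=(0,1,1),\qquad\pD=(4,1,1).
\]
On $[-4,4]\times[-1,1]^2$, consider
\[
h(x)=\min\Big\{0,\ 3-|x_1|,\ \frac{3-|x_1|-2|x_2|}3,\ \frac{4-|x_1|-3|x_2|-|x_3|}4\Big\}.
\]
It equals $0$ at $\pA,\pB,\pC$ and $-1$ at $\pD$. Up to sign changes, it has four cells: the plateau $\{h=0\}$, the prism with vertices $(3,0,\pm1)$ and $(4,\pm1,\pm1)$, the pyramid with apex $\pB$ over $(3,0,\pm1)$ and $(4,1,\pm1)$, and the tetrahedron $\conv(\pA,\pB,\pC,\pD)$. We build a sign-symmetric sweep, and record the mass that each orbit receives from the positive orthant.

Put $\tau=h+1$ and $J_k=\int_0^1\tau^ke^{\tau-1}\,d\tau$. Then
\[
J_0=1-\tfrac1e,\qquad J_1=\tfrac1e,\qquad J_2=1-\tfrac2e,\qquad J_3=\tfrac6e-2.
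\]
In the positive orthant, the prism, pyramid and tetrahedron have volume densities $1-\tau$, $3\tau-\frac32\tau^2$ and $2\tau^2$ with respect to $\tau$. Their total mass is $J_0+2J_1+\frac12J_2=\frac32$. On these cells the share of each orbit is forced:
\begin{itemize}
\item The prism sends $J_1-J_2$ to the orbit of $\pA$.
\item On the pyramid, let $\alpha,\beta$ be the shares of the orbits of $\pA,\pB$. Then $\tau=\alpha+\beta$, and the volume element is $3(1-\beta)\,d\alpha\,d\beta$. These orbits receive $\frac32J_2-\frac12J_3$ and $\frac32J_2-J_3$.
\item The tetrahedron sends $\frac23J_3$ to each of $\pA,\pB,\pC$.
\end{itemize}
The rest goes to the orbit of $\pD$. In total, the four orbits receive
\begin{equation}\label{eq:shares}
\tfrac16+\tfrac1e,\qquad\tfrac{13}6-\tfrac5e,\qquad\tfrac4e-\tfrac43,\qquad\tfrac12.
\end{equation}

In the positive orthant, the plateau is given by $x_2,x_3\le1$ and $x_1\le3(1-x_2)+\min(x_2,1-x_3)$. Its volume is $\frac{11}6$. Hence $\int e^h=8(\frac32+\frac{11}6)=\frac{80}3$.

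A point $x$ of this part of the plateau is a convex combination of the first three orbits, with nonnegative shares $\alpha$, $\beta$ and $1-\alpha-\beta$, whenever $x\le\alpha\pA+\beta\pB+(1-\alpha-\beta)\pC$ coordinatewise. Indeed, the set of such combinations is convex and invariant under sign changes. The following three choices satisfy this condition. The last column lists their integrals over this part of the plateau.
\[
\begin{array}{c|c|c}
\alpha&\beta&24\big(\int\alpha,\int\beta\big)\\[2pt]\hline
1-x_2&\min(x_2,1-x_3)&(27,13)\\
1-x_2&\max(0,x_1+3x_2-3)&(27,2)\\
\max\big(0,\frac{x_1+x_3-1}3,\frac{x_1-1}2\big)&\min(1-x_3,1-\alpha)&(10,21)
\end{array}
\]
The triangle spanned by these three pairs contains the point
\[
\big(30-\tfrac{24}e,\ \tfrac{120}e-32\big)=(21.17\ldots,\ 12.14\ldots).
\]
Use the corresponding mixture of the three choices and add~\eqref{eq:shares}. The four orbits receive $\frac{34}{24},\frac{20}{24},\frac{14}{24},\frac{12}{24}$ from each orthant. They have $4,4,4,8$ points, so the individual weights are in the ratio $17:10:7:3$.

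Passing to $h^\natural$ multiplies the first coordinates by $3/80$. The sample of Example~\ref{ex:intro} is therefore a sweep of $h^\natural$. By Lemma~\ref{lem:sweep}, its heights are $0$ and $-1$, as claimed.
\end{example}

\end{document}
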